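# A short proof of semiglobal practical stability for optimistic planning under stabilizability and detectability

Claude

*Autonomous unpublished manuscript*

**Abstract.** OPmin is an optimistic planning algorithm for nonlinear switched discrete-time systems. Granzotto, Postoyan, Buşoniu, Nešić and Daafouz proved that, under stabilizability and detectability assumptions, its receding-horizon implementation is semiglobally practically stabilizing when the budget is large and the discount factor is close to one. Their proof uses a family of Lyapunov functions indexed by the horizon and the discount factor, and takes several steps from a companion paper. We give a short, self-contained proof under the same assumptions. It uses one Lyapunov function, built from the undiscounted infinite-horizon cost, and one averaging step. The decay estimate and the thresholds on the budget and the discount factor are obtained in closed form.

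## I. Introduction

Optimistic planning [3] selects inputs from a finite set by growing a tree of input sequences, always at the most promising leaf. Granzotto et al. [1] adapted it to the minimization of unbounded, possibly undiscounted costs, and named the result OPmin. Their central result, [1, Theorem 2], concerns switched systems that are stabilizable and detectable with respect to the stage cost. It states that OPmin, applied in receding horizon, ensures semiglobal practical stability, with the budget and the discount factor $\gamma$ as tuning parameters.

The proof in [1] uses the Lyapunov function $V_{\gamma,d(x)}+W$. Here $V_{\gamma,d(x)}$ is the cost computed by OPmin, $d(x)$ is the horizon it reaches at state $x$, and $W$ certifies detectability. This choice makes it necessary to: (i) compare value functions with different horizons at consecutive states; (ii) propagate a second Lyapunov inequality along the predicted trajectory, through all the shorter horizons; (iii) control the resulting many-fold composition of a $\gamma$-dependent nonlinear map, as the horizon grows and $\gamma\to1$. Part of this work, and the passage to a $\mathcal{KL}$ estimate, are delegated to [2].

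In this paper we prove the same theorem without these three steps. The starting point is that discounting hardly affects a fixed number of stages when $\gamma$ is close to one. The first stages of the plan therefore cost, *without discount*, little more than the *undiscounted* optimal value $V_{1,\infty}(x)$. By averaging, a long input sequence with this property passes near the attractor. This forces its first input to decrease $V_{1,\infty}+W$, up to a small error. Summing the decrements gives an explicit $\mathcal{KL}$ bound, so no comparison lemma is needed. The discount factor and the state-dependent horizon are both removed by the single line (12) below.

Several ingredients come from earlier work. The assumptions, and the device of summing the detectability inequality to find a predicted state near the attractor, are due to Grimm et al. [4], who treat a fixed horizon without discount. Lyapunov functions built from the discounted infinite-horizon value and $W$ appear in [5]. We owe to [6], [7] the idea of analyzing a truncated, undiscounted controller through the infinite-horizon value; there, a stopping criterion bounds the truncation error. What we add is the use of the undiscounted value for the discounted, truncated controller, which reduces the whole theorem to the averaging step.

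Recent analyses of discounted controllers require other hypotheses. The study of value iteration in [8] takes $W=0$ and imposes a further inequality linking $\gamma$ to the comparison functions. The stage costs in [9] are quadratic. The turnpike analysis in [10] assumes continuity and compact constraints. In all three, the Lyapunov function depends on the horizon and on the discount.

Sections II and III recall the problem and the algorithm. Section IV proves the stability theorem, and then rederives the near-optimality estimates of [1], which our stability proof does not use. Section V gives an example, and Section VI concludes.

**Notation.** The class $\mathcal K_\infty$ consists of the continuous, strictly increasing bijections of $\mathbb R_{\ge0}$. A continuous function $\beta:\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$ is in $\mathcal{KL}$ if each $\beta(\cdot,t)$ is strictly increasing and vanishes at $0$, and each $\beta(s,\cdot)$ decreases to $0$. We write $\mathbb I$ for the identity and $g^{(k)}$ for the $k$-th iterate of $g$.

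## II. Problem Statement

The plant is
$$x_{k+1}=f_{u_k}(x_k),\tag{1}$$
where $x_k\in\mathbb R^n$ and $u_k\in\mathcal U:=\{1,\dots,M\}$, with $M\ge2$. Each mode $u$ has a stage cost $\ell_u:\mathbb R^n\to\mathbb R_{\ge0}$. No regularity is required of $f_u$ or $\ell_u$.

Given a state $x$ and an input sequence $\mathbf u=[u_0,u_1,\dots]$, the predicted states are $z_0:=x$ and $z_{i+1}:=f_{u_i}(z_i)$. For $\gamma\in(0,1]$ and $d\in\mathbb Z_{\ge0}\cup\{\infty\}$, let
$$J_{\gamma,d}(x,\mathbf u):=\sum_{i=0}^{d}\gamma^i\ell_{u_i}(z_i),\qquad V_{\gamma,d}(x):=\inf_{\mathbf u}J_{\gamma,d}(x,\mathbf u),\tag{2}$$
where inputs after $u_d$ are ignored. We abbreviate $V:=V_{1,\infty}$. As the stage costs are nonnegative,
$$V_{\gamma,d}\le V_{\gamma,\infty}\le V.\tag{3}$$

The goal is to prove stability of (1) when its inputs are chosen by the following algorithm.

## III. OPmin

OPmin [1, Algorithm 1] takes a state $x$ and a budget $B\in\mathbb Z_{>0}$, and builds a tree whose nodes are finite input sequences. The root is the empty sequence and has cost $0$. A node $\mathbf u$ of length $m\ge1$ has cost $J_{\gamma,m-1}(x,\mathbf u)$.

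Starting from the root alone, the algorithm repeats one operation $B+1$ times: it selects a leaf of least cost and attaches its $M$ one-step extensions. Among the selected nodes of greatest length, it returns the one selected first. The horizon $d(x)$ is that length minus one.

We need two facts from [1, Propositions 1 and 2], and include their proof.

**Proposition 1.** *Let $\bar d\in\mathbb Z_{\ge0}$ and $B\ge\frac{M^{\bar d+2}-1}{M-1}$. For every $x\in\mathbb R^n$, we have $d(x)>\bar d$, and the returned sequence attains $V_{\gamma,d(x)}(x)$.* □

*Proof.* The algorithm selects $B+1$ distinct nodes, and at most $B$ sequences have length at most $\bar d+1$. Hence $d(x)+1\ge\bar d+2$. When the returned node is selected, no node of its length has yet been expanded. Every sequence of that length therefore has a prefix, possibly itself, which is a leaf. The sequence costs at least as much as this leaf, which costs at least as much as the selected node. ∎

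As in [1], the closed-loop system is
$$x_{k+1}=f_{u_k}(x_k),\qquad u_k\in\mathcal U^*_{\gamma,d(x_k)}(x_k),\tag{4}$$
where $\mathcal U^*_{\gamma,d}(x)$ is the set of first inputs of the minimizers of $J_{\gamma,d}(x,\cdot)$. By Proposition 1, this covers the receding-horizon use of OPmin, however ties are broken.

## IV. Main results

### A. Assumptions

Stability is measured by a function $\sigma$, for instance the distance to a point or to a set. We use [1, Assumption 1].

**Assumption 1.** There are continuous $\sigma,W:\mathbb R^n\to\mathbb R_{\ge0}$, functions $\overline\alpha_V,\alpha_W\in\mathcal K_\infty$, and a continuous non-decreasing $\overline\alpha_W:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $\overline\alpha_W(0)=0$, such that for all $x\in\mathbb R^n$, $u\in\mathcal U$ and $\gamma\in(0,1]$,
$$V_{\gamma,\infty}(x)\le\overline\alpha_V(\sigma(x)),\qquad W(x)\le\overline\alpha_W(\sigma(x)),\tag{5}$$
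$$W(f_u(x))-W(x)\le-\alpha_W(\sigma(x))+\ell_u(x).\tag{6}$$
□

The bound on $V_{\gamma,\infty}$ expresses stabilizability, and the conditions on $W$ express detectability. The existence of infinite-horizon minimizers, also assumed in [1], will not be used. We define
$$Y:=V+W,\qquad \overline\alpha_Y:=\overline\alpha_V+\overline\alpha_W,\qquad \alpha:=\alpha_W\circ\overline\alpha_Y^{-1}.$$
Both $\overline\alpha_Y$ and $\alpha$ are in $\mathcal K_\infty$.

### B. A common Lyapunov function

The next statement involves neither the algorithm nor the discount factor.

**Proposition 2.** *Under Assumption 1, the following hold for every $x\in\mathbb R^n$.*

*(i) $\alpha_W(\sigma(x))\le Y(x)\le\overline\alpha_Y(\sigma(x))$.*

*(ii) If $N\in\mathbb Z_{>0}$, $\theta\ge1$ and $\mathbf u$ satisfy $J_{1,N}(x,\mathbf u)\le\theta V(x)$, then*
$$Y(f_{u_0}(x))\le\theta Y(x)-\alpha(Y(x))+\alpha^{-1}\!\left(\frac{\theta Y(x)}{N}\right).\tag{7}$$
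□

*Proof.* (i) The upper bound follows from (5). By (6) and $W\ge0$, we have $\alpha_W(\sigma(x))\le W(x)+\min_u\ell_u(x)\le Y(x)$.

(ii) Write $\ell_i:=\ell_{u_i}(z_i)$. By (6) and the upper bound in (i),
$$\alpha(Y(z_i))+W(z_{i+1})\le\ell_i+W(z_i).\tag{8}$$
Summing over $i=0,\dots,N$ gives
$$\sum_{i=0}^N\alpha(Y(z_i))\le\theta V(x)+W(x)\le\theta Y(x).$$
Hence some $j\in\{1,\dots,N\}$ satisfies $Y(z_j)\le\alpha^{-1}(\theta Y(x)/N)$. The inputs $u_1,\dots,u_{j-1}$ lead from $z_1$ to $z_j$, so
$$\ell_0+V(z_1)\le\sum_{i=0}^{j-1}\ell_i+V(z_j)\le\theta V(x)+Y(z_j).$$
Adding (8) with $i=0$ gives $Y(z_1)+\alpha(Y(x))\le\theta Y(x)+Y(z_j)$, and (7) follows. ∎

### C. Stability

The following is [1, Theorem 2].

**Theorem 1.** *Under Assumption 1, there is $\beta\in\mathcal{KL}$ with the following property. For all $\delta,\Delta>0$, there are $\gamma^*\in(0,1)$ and $\bar d\in\mathbb Z_{>0}$ such that, whenever $\gamma\in(\gamma^*,1]$ and $B\ge\frac{M^{\bar d+2}-1}{M-1}$, every solution to (4) with $\sigma(x_0)\le\Delta$ satisfies*
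$$\sigma(x_k)\le\max\{\beta(\sigma(x_0),k),\delta\}\qquad\text{for all }k\in\mathbb Z_{\ge0}.\tag{9}$$
*One may take*
$$\beta(s,t):=\alpha_W^{-1}\circ\left(\mathbb I+\tfrac t2\alpha\right)^{-1}\circ\overline\alpha_Y(s).\tag{10}$$
□

*Proof.* Let $r:=\alpha_W(\delta)$, $R:=\max\{r,\overline\alpha_Y(\Delta)\}$ and $\varepsilon:=\frac12\min\{r,\alpha(r/2)\}$. Set
$$\theta:=1+\frac{\varepsilon}{2R},\qquad \bar d:=\left\lceil\frac{\theta R}{\alpha(\varepsilon/2)}\right\rceil,\qquad\gamma^*:=\theta^{-1/\bar d}.\tag{11}$$
Take $\gamma$, $B$ and a solution as in the statement, and write $y_k:=Y(x_k)$.

At time $k$, the applied input is the first element of a minimizer $\mathbf u$ of $J_{\gamma,d(x_k)}(x_k,\cdot)$. We have $d(x_k)>\bar d$ by Proposition 1, and $\theta\gamma^i\ge1$ for $0\le i\le\bar d$. With (3), this gives
$$J_{1,\bar d}(x_k,\mathbf u)\le\theta J_{\gamma,d(x_k)}(x_k,\mathbf u)=\theta V_{\gamma,d(x_k)}(x_k)\le\theta V(x_k).\tag{12}$$
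Thus (7) applies with $N=\bar d$. If $y_k\le R$, then (11) makes both $(\theta-1)y_k$ and $\alpha^{-1}(\theta y_k/\bar d)$ at most $\varepsilon/2$, so
$$y_{k+1}\le y_k-\alpha(y_k)+\varepsilon\le\max\left\{y_k-\tfrac12\alpha(y_k),\,r\right\}.\tag{13}$$
The last inequality uses $\varepsilon\le\alpha(y_k)/2$ when $y_k\ge r/2$, and $\varepsilon\le r/2$ otherwise. Since $y_0\le R$ and $r\le R$, induction shows that $y_k\le R$ and (13) hold for all $k$.

Fix $k$. If $y_k\le r$, then $\sigma(x_k)\le\delta$ by Proposition 2(i). Otherwise $y_0,\dots,y_k$ all exceed $r$, because (13) makes $[0,r]$ forward invariant. By (13), these values decrease, and each of the $k$ decrements is at least $\alpha(y_k)/2$. Therefore
$$y_k+\tfrac k2\alpha(y_k)\le y_0\le\overline\alpha_Y(\sigma(x_0)).$$
Since $\alpha_W(\sigma(x_k))\le y_k$, we obtain $\sigma(x_k)\le\beta(\sigma(x_0),k)$. This proves (9).

It remains to check that $\beta\in\mathcal{KL}$. The number $p=(\mathbb I+\frac t2\alpha)^{-1}(q)$ solves $p+\frac t2\alpha(p)=q$. It is of class $\mathcal K_\infty$ in $q$, it decreases in $t$, and $p\le\alpha^{-1}(2q/t)\to0$ as $t\to\infty$. If $p'$ corresponds to $(q',t')$, the monotonicity of $\alpha$ gives $|p-p'|\le|q-q'|+\frac12|t-t'|\alpha(p)$. Hence $p$ is continuous in $(q,t)$. ∎

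**Remark 1.** The controller enters the proof only through the inequality $J_{1,\bar d}(x_k,\mathbf u)\le\theta V(x_k)$. Estimate (9) therefore holds for any planner whose plans satisfy it. In particular, $\gamma$ and $B$ may change arbitrarily from one time step to the next, within the ranges of Theorem 1. We have not tried to optimize the thresholds (11). □

### D. Near-optimality guarantees

The proof of the stability theorem is complete. For completeness, we also derive the quantitative results of [1]. We claim no simplification for these: the proofs, given in the appendix, follow the recursion in [1], [2].

For $\gamma\in(0,1]$, define
$$Y_\gamma:=V_{\gamma,\infty}+W,\qquad g(s):=\frac1\gamma\max_{0\le t\le s}\,(t-\alpha(t)).$$
The function $g$ is nonnegative and non-decreasing. Proposition 2(i) holds for $Y_\gamma$, with the same proof.

**Proposition 3.** *Let Assumption 1 hold, and let $x\in\mathbb R^n$, $\gamma\in(0,1]$ and $d\in\mathbb Z_{\ge0}$. With $s:=g^{(d)}(Y_\gamma(x))$,*
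$$0\le V_{\gamma,\infty}(x)-V_{\gamma,d}(x)\le\gamma^d\min\left\{\gamma g(s),\ \overline\alpha_V\circ\alpha_W^{-1}(s)\right\}.\tag{14}$$
□

When $\mathbb I-\alpha$ is non-decreasing, $g=(\mathbb I-\alpha)/\gamma$. The right-hand side of (14) is then at most
$$\gamma^d\,\overline\alpha_V\circ\alpha_W^{-1}\circ\left(\frac{\mathbb I-\alpha}{\gamma}\right)^{(d)}\circ\overline\alpha_Y(\sigma(x)),\tag{15}$$
which is the bound of [1, Theorem 1]. This monotonicity is tacit in [1], and Section V shows that (15) can fail without it.

**Corollary 1.** *Let Assumption 1 hold with $\overline\alpha_V=\bar a_V\mathbb I$, $\overline\alpha_W=\bar a_W\mathbb I$ and $\alpha_W=a_W\mathbb I$, where $a_W\le\bar a_Y:=\bar a_V+\bar a_W$. Define*
$$a:=\frac{a_W}{\bar a_Y},\qquad\eta_d:=\min\left\{1-a,\frac{\bar a_V}{a_W}\right\}(1-a)^d.$$

*(i) For all $\gamma\in(0,1]$ and $d\in\mathbb Z_{\ge0}$, we have $V_{\gamma,\infty}-V_{\gamma,d}\le\eta_dY_\gamma\le\eta_d\bar a_Y\sigma$.*

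*(ii) Let $\gamma^*\in(0,1)$ and $\bar d\in\mathbb Z_{\ge0}$ satisfy $1-\gamma^*+\eta_{\bar d}<a$. There are $K,\lambda>0$ such that, for all $\gamma\in(\gamma^*,1]$ and $B\ge\frac{M^{\bar d+2}-1}{M-1}$, every solution to (4) satisfies $\sigma(x_k)\le Ke^{-\lambda k}\sigma(x_0)$ for all $k$.*

*(iii) In the setting of (ii), and for any such $K$ and $\lambda$,*
$$V_{\gamma,\infty}(x_0)\le\sum_{k=0}^\infty\gamma^k\ell_{u_k}(x_k)\le V_{\gamma,\infty}(x_0)+\eta_{\bar d}\,\frac{K\bar a_Y\gamma}{e^\lambda-\gamma}\,\sigma(x_0).$$
□

By Proposition 2(i), the condition $a_W\le\bar a_Y$ is automatic except in the trivial case $\sigma\equiv0$. Comparison functions with linear bounds, as in [1], can be replaced by those bounds. Since $\eta_d\le\frac{\bar a_V}{a_W}(1-a)^d$, the three items imply Corollary 1, Corollary 2 and Theorem 3 of [1], respectively. Geometric rates of this kind are classical in relaxed dynamic programming [11]. Sharp horizon bounds for undiscounted predictive control are studied in [12], [13].

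## V. Example

The proof of Theorem 1 never iterates $\mathbb I-\alpha$, so it does not need this map to be monotone. The following example shows that the iterated bound (15) does need care.

Let $n=1$, $\gamma=1$ and $\ell_u=\sigma=|\cdot|$. Let every mode equal $f$, where $f(x)=x/2$ on $[-1,1]$, $f(4)=1$, and $f(x)=0$ elsewhere. Then $V(x)=2|x|$ on $[-1,1]$, $V(4)=6$, and $V(x)=|x|$ elsewhere. Assumption 1 holds with $W=0$, $\overline\alpha_W=0$ and $\alpha_W=\mathbb I$, if $\overline\alpha_V$ interpolates $(0,0)$, $(1,2)$, $(3,3)$, $(4,7)$ linearly and has slope $1$ afterwards. Theorem 1 therefore applies.

Here $\mathbb I-\alpha$ maps $7$ to $3$ and $3$ to $0$, so (15) vanishes for $x=4$ and $d=2$. The true gap is
$$V(4)-V_{1,2}(4)=6-\left(4+1+\tfrac12\right)=\tfrac12.$$
In contrast, $g(6)=\frac94$, $g(\frac94)=1$ and $g(1)=\frac12$, so (14) gives the gap exactly.

## VI. Conclusion

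Under the stabilizability and detectability assumptions of [1], semiglobal practical stability of OPmin follows from one inequality on the undiscounted cost of the beginning of each plan. An averaging step turns this inequality into an approximate decrease of $V_{1,\infty}+W$. As this function depends on neither the horizon nor the discount factor, their variations require no further analysis.

## Appendix: Proofs of Proposition 3 and Corollary 1

*Proof of Proposition 3.* Let $E:=V_{\gamma,\infty}(x)-V_{\gamma,d}(x)$, which is nonnegative by (3). Take a minimizer of $J_{\gamma,d}(x,\cdot)$, with predicted states $z_i$ and stage costs $\ell_i$. For $0\le k\le d+1$, set
$$c_k:=\gamma^{-k}\Big(V_{\gamma,\infty}(x)-\sum_{i<k}\gamma^i\ell_i\Big),\qquad s_k:=c_k+W(z_k).$$
The sum is at most $V_{\gamma,d}(x)$, and the first $k$ inputs lead from $x$ to $z_k$. Hence
$$E\le\gamma^kc_k\le\gamma^kV_{\gamma,\infty}(z_k).\tag{16}$$
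In particular, $0\le s_k\le\overline\alpha_Y(\sigma(z_k))$. For $k\le d$, we have $\gamma c_{k+1}=c_k-\ell_k$. With (6) and $\gamma W\le W$, this gives
$$0\le\gamma s_{k+1}\le s_k-\alpha_W(\sigma(z_k))\le s_k-\alpha(s_k)\le\gamma g(s_k).$$
Since $s_0=Y_\gamma(x)$ and $g$ is non-decreasing, it follows that $\alpha_W(\sigma(z_d))\le s_d\le s$ and $s_{d+1}\le g(s)$. Now (16) with $k=d+1$ gives $E\le\gamma^{d+1}g(s)$. With $k=d$ and (5), it gives $E\le\gamma^d\,\overline\alpha_V\circ\alpha_W^{-1}(s)$. ∎

*Proof of Corollary 1.* Item (i) is (14) with $g(s)=(1-a)s/\gamma$.

For (ii), write $\eta:=\eta_{\bar d}$. Since $d(x_k)>\bar d$,
$$\ell_{u_k}(x_k)+\gamma V_{\gamma,\bar d}(x_{k+1})\le V_{\gamma,d(x_k)}(x_k)\le V_{\gamma,\infty}(x_k).$$
Applying (i) at $x_{k+1}$ yields
$$\ell_{u_k}(x_k)+\gamma V_{\gamma,\infty}(x_{k+1})\le V_{\gamma,\infty}(x_k)+\gamma\eta Y_\gamma(x_{k+1}).\tag{17}$$
By (6), $\gamma W(x_{k+1})\le W(x_k)+\ell_{u_k}(x_k)-aY_\gamma(x_k)$. Adding this to (17) gives
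$$\gamma(1-\eta)Y_\gamma(x_{k+1})\le(1-a)Y_\gamma(x_k).$$
As $\gamma^*(1-\eta)\ge\gamma^*-\eta>1-a\ge0$, there is $\lambda>0$ with $1-a\le e^{-\lambda}\gamma^*(1-\eta)$. Then $Y_\gamma(x_k)\le e^{-\lambda k}Y_\gamma(x_0)$. Since $a_W\sigma\le Y_\gamma\le\bar a_Y\sigma$, item (ii) holds with $K=1/a$.

In (iii), the lower bound follows from the definition of $V_{\gamma,\infty}$. For the upper bound, multiply (17) by $\gamma^k$ and sum over $k$ to obtain
$$\sum_{k\ge0}\gamma^k\ell_{u_k}(x_k)\le V_{\gamma,\infty}(x_0)+\eta\sum_{k\ge1}\gamma^kY_\gamma(x_k).$$
Then insert $Y_\gamma(x_k)\le\bar a_YKe^{-\lambda k}\sigma(x_0)$ and sum the geometric series. ∎
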